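\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An asymptotically uniformly most powerful procedure\\ for family-wise error control under block dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under block dependence, the Westfall--Young permutation procedure is known to match the best common threshold for given marginal $p$-values. We remove the restriction to thresholding. For two-sample problems with independent blocks of bounded size, we determine, up to a factor $1+o(1)$, the smallest sample size at which a given false hypothesis can be rejected by any procedure that controls the family-wise error rate as generally as the Westfall--Young method does. The answer is explicit for general noise distributions and for sparse as well as dense effects. A single procedure attains it in all cases. This procedure knows neither the distributions nor the blocks, and it has finite-sample error control under arbitrary dependence. In sparse Gaussian models, thresholding attains the bound only for effects in one special direction. Otherwise it needs more observations, by a factor that can be arbitrarily large.
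\end{abstract}

\section{Introduction}

Suppose that many dependent variables are tested for a difference between two classes, and that the family-wise error rate (FWER) must be controlled strongly. The standard model-free way to take the dependence into account is the permutation method of Westfall and Young \cite{WY}. Meinshausen, Maathuis and B\"uhlmann \cite{MMB} proved that it is asymptotically optimal when the variables form independent blocks and few hypotheses are false. Their benchmark is an oracle that compares given $p$-values with the largest common threshold that controls the FWER.

This leaves open how much power is available to an arbitrary procedure. A common threshold uses dependence only to lower the effective number of tests, whereas correlated variables also carry information about each other's noise. It is not clear that this information can be used under strong error control, because the other variables may have arbitrary effects of their own. It is also not clear that a best procedure exists, since one can tune a procedure to a particular alternative.

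In this paper we show that a best procedure does exist, to first order in the sample size. We consider independent blocks of bounded size and small effects drawn from an arbitrary distribution. For each false hypothesis we define an explicit number $M$. If $M$ is polynomially large in the number of tests, no procedure that is valid as generally as the Westfall--Young method has asymptotic power above its level. This holds even if the procedure is designed for the true distribution. If $M$ is polynomially small, one fixed procedure $\hat R$ has power tending to one. Consequently, whatever any such competitor can discover from $n$ observations, $\hat R$ discovers from $(1+\varepsilon)n$ observations.

The result also shows when thresholding is optimal. In the Gaussian block model with few effects, the multiplicity correction has to be overcome by the Mahalanobis norm of the effect on the whole block. The effect on the tested variable itself may be much smaller. For blocks of $50$ variables with correlation $0.9$, as in the simulations of \cite{MMB}, an isolated effect asymptotically requires about one tenth of the observations needed by the oracle threshold.

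\subsection{Related work}

The closest result is that of \cite{MMB}. Later approximations for maxima under general dependence, such as \cite{CCKK}, also concern a common threshold. So does the improvement of Koning \cite{Koning}, who uses subgroups of permutations.

Lehmann, Romano and Shaffer \cite{LRS} proved maximin properties among monotone procedures. Rosset et al.\ \cite{RHPA} and Dubey and Huo \cite{DH1} compute optimal procedures for a fixed number of tests and a specified alternative. Dubey and Huo \cite{DH2} treat prespecified blocks and optimize among procedures that act on each block separately with a fixed error budget. We impose no such restriction on the competitors.

The idea that correlation can raise power is well established. Hall and Jin \cite{HJ} used it to test the global null hypothesis, Sun and Cai \cite{SC} for false discovery rates, and Cohen, Sackrowitz and Xu \cite{CSX} to construct admissible procedures. The precision matrix also governs the phase diagrams for sparse recovery; see Jin and Ke \cite{JK}. These results do not provide distribution-free strong control of the FWER, and we shall see that strong control changes the boundary.

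Our construction combines several known ideas. Weights were estimated by sample splitting in \cite{RDV,RW}, and splits were aggregated in \cite{MMeB,WRB}. The product statistic below is the betting statistic of \cite{SR}, and the property in Proposition~\ref{prop:valid} defines compound e-values, up to scaling \cite{IWR}. Resampling toward a target distribution appears in \cite{TSPP}. The effect of our thinning resembles the conditioning of Fithian and Lei \cite{FL}, which requires a model for the dependence. Counting mirror images goes back to Barber and Cand\`es \cite{BC}. The lower bounds use truncated second moments, as in sparse detection \cite{Ingster}.

\section{Model-free procedures and the thinning method}

We first specify the class of competitors and then define $\hat R$.

\subsection{Preliminaries and notation}

The data $W$ consist of observations $X^{(1)},\ldots,X^{(n)}\in\R^m$ with class labels $y^{(i)}=(-1)^i$, where $n$ is even. Let $\mathcal P$ be the set of all laws under which the observations are independent. The dependence between the $m$ variables is arbitrary. Observations in the same class need not have the same law, so that a treatment may act differently on different subjects. We test
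\[
H_j:\quad X_j^{(1)},\ldots,X_j^{(n)}\text{ are identically distributed},\qquad j=1,\ldots,m.
\]
Let $I(P)$ be the set of true hypotheses under $P$. A procedure is a possibly randomized set $R=R(W)$ of rejections, and its FWER is $P\{R\cap I(P)\ne\varnothing\}$. We fix a level $\alpha\in(0,1)$.

Let $\mathcal P^\circ\subset\mathcal P$ consist of the laws under which the subvectors $(X^{(i)}_j)_{j\in I(P)}$, $i=1,\ldots,n$, are identically distributed. We call $R$ \emph{model free} if its FWER is at most $\alpha$ on $\mathcal P^\circ$. The single-step and step-down Westfall--Young procedures are model free for every choice of marginal tests \cite{RoW}. So are Bonferroni--Holm and closed testing, when based on permutation tests. Our own procedure will be valid on all of $\mathcal P$.

\subsection{Weights from a thinned sample}\label{sec:thin}

Put
\[
h=(2\log m/n)^{1/2}.
\]
Arrange the observations in pairs $(X^{(2i-1)},X^{(2i)})$, and write $\Delta_i\phi=\phi(X^{(2i)})-\phi(X^{(2i-1)})$. The first $n_0=\lceil hn\rceil$ pairs form a pilot sample; we assume $n_0<n/2$. Let $\mathcal N$ index the remaining pairs.

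A \emph{weighting} assigns to every $S\subseteq\mathcal N$ nonnegative numbers $w_1(S),\ldots,w_m(S)$ with sum at most one, computed from the pilot sample and the pairs in $S$. It may use the labels and all variables. Let $\psi:\R\to\R$ be a bounded function with $\zeta:=1-2h\|\psi\|_\infty>0$, and set
\[
a_{ij}=1+h\{\psi(X_j^{(2i)})-\psi(X_j^{(2i-1)})\}\ge\zeta .
\]
For each $j$, draw a set $S_j$ by retaining every $i\in\mathcal N$ independently with probability $\zeta/a_{ij}$. Define
\begin{equation}\label{eq:T}
T_j=L_j\,w_j(S_j),\qquad L_j=\prod_{i\in\mathcal N}a_{ij}.
\end{equation}

\begin{proposition}\label{prop:valid}
For every weighting and every $P\in\mathcal P$, we have $\sum_{j\in I(P)}\E T_j\le1$.
\end{proposition}

The thinning removes only a fraction $O(h)$ of the pairs. Thus both the test statistic $L_j$ and its weight use almost the whole sample.

\subsection{The multiple testing procedure}\label{sec:proc}

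Let $\hat P$ be the empirical distribution of the $2n_0$ pilot observations. Join variables $j\neq j'$ if
\begin{equation}\label{eq:edge}
\sup_{s,t}\bigl|\hat P(x_j\le s,\,x_{j'}\le t)-\hat P(x_j\le s)\hat P(x_{j'}\le t)\bigr|>h^{1/4}.
\end{equation}
The connected components are the estimated blocks. The variables of a block are always listed in increasing order.

Let $\mathcal D_d$ be the set of rational linear combinations of indicators of lower orthants in $\R^d$ with rational corners. This countable set separates probability laws on $\R^d$ and is dense in $L^2$ of each of them. A \emph{rule} consists of a function $\psi\in\mathcal D_1$ and a finite vector $\phi$ of functions from $\mathcal D_d$, for some $d$. Given a rule and a set $S$, a variable in an estimated block of size $d$ receives the label
\[
\bigl(\text{its position in the block},\ \lfloor\hat P\phi\rfloor,\ \lfloor Y_\phi(S)\rfloor\bigr),
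\qquad Y_\phi(S)=\frac1{nh}\sum_{i\in S}\Delta_i\phi .
\]
Here $\phi$ is evaluated on that block, and integer parts are taken componentwise. All other variables share one further label. Let $K(S)$ be the number of labels that occur, and let $N_j(S)$ be the number of variables with the same label as $j$. We use the weighting
\[
w_j(S)=\frac1{K(S)N_j(S)} .
\]
A hypothesis is therefore corrected mainly for the number of blocks that resemble its own block after thinning.

Fix an enumeration of the rules and any sequence $r_m\to\infty$. Let $T_j^{(r)}$ be the statistic (\ref{eq:T}) for the $r$th rule, with $T^{(r)}_j=0$ if $\zeta\le0$. The procedure is
\[
\hat R=\Bigl\{j:\ \sum_{r=1}^{r_m}2^{-r}T_j^{(r)}\ge1/\alpha\Bigr\}.
\]
By Proposition~\ref{prop:valid} and Markov's inequality, its expected number of false rejections is at most $\alpha$. Hence $\hat R$ controls the FWER on $\mathcal P$ in finite samples.

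\section{Asymptotic optimality of the thinning method}

All limits are taken as $m\to\infty$, with $n$ depending on $m$.

\subsection{Assumptions}

The following assumptions describe the distributions under which power is evaluated. They play no role in error control.

\begin{itemize}
\item[(A1)] Blocks: the variables are partitioned into independent blocks. Each block has a \emph{type}, which is a baseline law $P_0$ on $\R^d$, where $d$ is the block size. The types come from a fixed finite set. For each type, the graph that joins two coordinates when they are dependent under $P_0$ is connected.

\item[(A2)] Effects: for each type there is a fixed finite-dimensional space $V\subset L^2(P_0)$ of centered functions whose moment generating functions are finite near zero. In a block with effect $f\in V$, the observations are independent, and those of class $y=\pm1$ have density $e^{yhf}/\E_0e^{yhf}$ with respect to $P_0$. Moreover, $\log m=o(n)$, that is, $h\to0$.

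\item[(A3)] Distribution of effects: the effects of the blocks are independent. Blocks of the same type have a common effect distribution $G$. It may depend on $m$ in any way, provided that its support stays in a bounded subset of $V$.
\end{itemize}

The connectivity in (A1) serves only to identify the blocks. Assumption (A2) is a logistic regression of the class on the block, and $h$ is the size of effect at which a multiplicity correction matters. There is no sparsity assumption.

Fix a type, let $B\geq1$ be the number of its blocks, and fix a position $k\in\{1,\ldots,d\}$. Let $j(b)$ be the variable at position $k$ in the $b$th block of this type. Norms and inner products are those of $L^2(P_0)$. We write $\Pi f=\E_0(f\mid x_k)$ for the marginal part of an effect. We study the power at an effect $g=g_m\in V$ that satisfies the following condition.

\begin{itemize}
\item[(A4)] False hypothesis: $\|g\|=O(1)$ and $\liminf\|\Pi g\|>0$.
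\end{itemize}

The power of $R$ at $g$ is
\[
\beta_R(g)=\frac1B\sum_{b=1}^B P\{j(b)\in R\mid\text{block $b$ has effect }g\},
\]
where the other effects are drawn as in (A3). Averaging over $b$ expresses that the location of the effect is unknown. A competitor may depend on everything else, including the blocks, $P_0$, $G$ and $g$.

\subsection{Examples}

\subsubsection{Gaussian location shifts}\label{sec:gauss}
Let all blocks have type $N(0,\Sigma)$, where $\Sigma$ is a nonsingular correlation matrix with connected graph. Let $V$ consist of the functions $g(x)=\theta^\top\Sigma^{-1}x$, and identify $g$ with $\theta\in\R^d$. The law in class $y$ is $N(yh\theta,\Sigma)$, and
\[
\|\theta\|^2=\theta^\top\Sigma^{-1}\theta,\qquad \Pi g=\theta_kx_k .
\]
The two-sample $z$-statistic at position $k$ has mean $\theta_k\sqrt{2\log m}$. We call this the Gaussian model.

\subsubsection{Contingency tables}
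Let $P_0$ be a law on a finite set, such as the joint law of $d$ linked genotypes, and let $V$ contain all centered functions. Then (A2) allows the two classes to differ in any direction, including interactions between the variables.

\subsection{Main result}

Let $U=\{u\in\Pi V:\|u-\Pi g\|\le\|\Pi g\|\}$, and define
\begin{equation}\label{eq:M}
M(g)=\min_{u\in U}\ B\int m^{-\|g-f\|^2-2\ip uf}\,G(df).
\end{equation}
The proofs of all results are in Section~\ref{sec:proofs}.

\begin{theorem}\label{th:main}
Assume \textup{(A1)--(A4)}.
\begin{enumerate}
\item[\textup{(i)}] If $\limsup\log_mM(g)<0$, then $\beta_{\hat R}(g)\to1$.
\item[\textup{(ii)}] If $\liminf\log_mM(g)>0$, then $\limsup\beta_R(g)\le\alpha$ for every sequence of model-free procedures $R$.
\end{enumerate}
\end{theorem}

Power $\alpha$ is trivial, since it is reached by rejecting everything with probability $\alpha$. The gap between (i) and (ii) corresponds to a factor $1+o(1)$ in the sample size. This gives the optimality announced in the title.

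\begin{corollary}\label{cor:ump}
Assume \textup{(A1)--(A4)} and let $\varepsilon>0$. Suppose that some sequence of model-free procedures satisfies $\liminf\beta_R(g)>\alpha$ with $n$ observations. Then $\hat R$, applied to $n'\sim(1+\varepsilon)n$ observations from the same distributions, has power tending to one against the same effect.
\end{corollary}

To interpret (\ref{eq:M}), put
\begin{equation}\label{eq:F}
\ell(u)=2\ip ug-\|u\|^2,\qquad F(z)=B\int m^{-\|z-f\|^2}G(df).
\end{equation}
Then $M(g)=\min_{u\in U}m^{-\ell(u)}F(g-u)$. Roughly, $F(z)$ is the expected number of blocks whose estimated effect is close to $z$. A rule with $\psi\approx u$ yields evidence $L_j\approx m^{\ell(u)}$. Its thinning moves the estimated effect of the tested block from $g$ to $g-u$ and leaves the other blocks in place. The hypothesis is rejected if the evidence exceeds the number of blocks found at $g-u$. Part (ii) says that when this fails for every $u$, all other methods fail too.

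\subsection{Competitors that rely on a model}

One may ask how much of the lower bound is due to the size of $\mathcal P^\circ$. Call $R$ \emph{model based} if its FWER is at most $\alpha$ for those laws in $\mathcal P$ under which the true blocks are independent and the observations are identically distributed within each class. In the Gaussian model we require even less, namely control only under the laws of Section~\ref{sec:gauss}, with the true $\Sigma$ and arbitrary shifts.

\begin{theorem}\label{th:model}
Assume \textup{(A1)--(A4)} and let $\varepsilon>0$. Suppose that some sequence of model-based procedures satisfies $\liminf\beta_R(g)>\alpha$ with $n$ observations. Then $\hat R$ has power tending to one with $n'\sim(2+\varepsilon)n$ observations. In the Gaussian model, $n'\sim(1+\varepsilon)n$ observations suffice if
\begin{equation}\label{eq:equal}
\theta_k>0\quad\text{and}\quad G\{\theta':\theta'_k=0\text{ or }\theta'_k\ge\theta_k\}=1 .
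\end{equation}
\end{theorem}

Condition (\ref{eq:equal}) covers the usual model in which all nonzero shifts are equal, however they cluster within blocks. In that model, knowledge of normality, of $\Sigma$ and of $G$ brings no first-order gain.

\section{Comparison with the Westfall--Young oracle}

We now specialize to the Gaussian model with fixed $\theta$ and $\theta_k\ne0$. A \emph{thresholding procedure} applies the same marginal test to each variable and rejects the $p$-values that do not exceed a common threshold. The threshold may depend on the data and on the true distribution, but the FWER must be at most $\alpha$. This class contains both Westfall--Young procedures and the oracle of \cite{MMB}.

\begin{proposition}\label{prop:wy}
In the Gaussian model, suppose that $B\,G\{\theta'\ne0\}\le m^\gamma$ for some $\gamma\in[0,1)$.
\begin{enumerate}
\item[\textup{(i)}] If $\theta_k^2<1$, every thresholding procedure has power at most $\alpha+o(1)$. If $\theta_k^2>1$, the Bonferroni procedure with $z$-tests has power tending to one.
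\item[\textup{(ii)}] If $\theta^\top\Sigma^{-1}\theta<1$, every model-free procedure has power at most $\alpha+o(1)$. If $\theta^\top\Sigma^{-1}\theta>1$ and $\theta_k^2>\gamma$, then $\hat R$ has power tending to one.
\end{enumerate}
\end{proposition}

We have $\theta^\top\Sigma^{-1}\theta\ge\theta_k^2$, with equality exactly when $\theta$ is proportional to the $k$th column of $\Sigma$. Multiplying the sample size by $\lambda$ multiplies both sides by $\lambda$. Hence, under this sparsity assumption, thresholding is first-order optimal if and only if $\theta$ has that direction. Equivalently, the class must depend on the block only through the tested variable.

For an exact comparison, let $G$ have finitely many fixed atoms $\theta^{(l)}$, with $B\,G\{\theta^{(l)}\}=m^{\gamma_l+o(1)}$ and $\gamma_l\in[0,1]$. The set $U$ consists of the functions $2t\theta_kx_k$, $0\le t\le1$. Case (i) of Theorem~\ref{th:main} then holds if $\kappa<1$, and case (ii) holds if $\kappa>1$, where
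\[
\kappa=\inf_{0<t<1}\ \max_l\ \frac{\gamma_l}{\|\theta-\theta^{(l)}\|^2+4t\theta_k\theta^{(l)}_k}.
\]
Thus the critical sample size is $\kappa n$. For thresholding under sparsity it is $n/\theta_k^2$.

As an example, let all correlations within a block equal $\rho>0$. Suppose that about $m^\gamma$ blocks contain one shifted variable, at a uniformly chosen position, and that all shifts equal $\theta_k$. The three kinds of atoms contribute $1/(\Sigma^{-1})_{kk}$, $\gamma/4$ and $\gamma(1-\rho)/2$ to $\kappa\theta_k^2$. The last is smaller than the first, so the ratio of the optimal sample size to that of the oracle threshold is
\[
\max\Bigl\{(1-\rho)\frac{1+(d-1)\rho}{1+(d-2)\rho},\ \frac\gamma4\Bigr\}.
\]
For $d=50$, $\gamma\le0.4$ and the values $\rho=0.6$, $0.75$, $0.9$ used in \cite{MMB}, the ratios are about $0.41$, $0.26$ and $0.10$. The term $\gamma/4$ is the price of strong control. It arises because true hypotheses could be hidden among the blocks with an effect. By Theorem~\ref{th:model}, a procedure that knows the Gaussian model must pay it as well.

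\section{Discussion}

We have found the first-order limit of strong FWER control under block dependence, and a single procedure that attains it. The procedure needs neither a model nor subset pivotality for its validity. In the Gaussian model it can improve on the best common threshold by an arbitrarily large factor.

The optimality has limits. We assumed a balanced design, finitely many block types and small effects. Growing blocks and Toeplitz dependence are not covered by the power analysis, although $\hat R$ remains valid there. We have not determined whether the factor two in Theorem~\ref{th:model} is sharp.

Our results also ignore factors $m^{o(1)}$, such as the cost of averaging over rules. These factors can be large at realistic values of $m$, and we make no claim about finite-sample power. Since Proposition~\ref{prop:valid} holds for every weighting, one can instead use a few rules suited to the application and keep exact error control.

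\section{Proofs}\label{sec:proofs}

Section~\ref{sec:notation} collects notation. The two parts of Theorem~\ref{th:main} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and the remaining results on power are derived afterward.

\subsection{Additional notation}\label{sec:notation}

Replacing $V$ by $V+\Pi V$ leaves $\Pi V$ unchanged and preserves (A2), by Jensen's inequality. We therefore assume $\Pi V\subseteq V$. For $u\in\Pi V$ we have $\ell(u)=\|\Pi g\|^2-\|u-\Pi g\|^2$, so that $U=\{u\in\Pi V:\ell(u)\ge0\}$. Also,
\begin{equation}\label{eq:D}
D_u(f):=\|g-f\|^2+2\ip uf=\ell(u)+\|g-u-f\|^2 .
\end{equation}
For $\nu\in\{1,2\}$, define
\[
M_\nu=\min_{u\in U}m^{-\nu\ell(u)}F(g-u),
\]
so that $M_1=M(g)$. The functions $\ell$ and $\log_mF$ are Lipschitz on bounded subsets of $L^2(P_0)$, with constants that do not depend on $m$.

In a block with effect $f$, a Taylor expansion of the density gives, for bounded functions $\phi$ and $\phi'$,
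\begin{equation}\label{eq:moments}
\E\Delta_i\phi=2h\ip\phi f+O(h^2),\qquad
\E(\Delta_i\phi\,\Delta_i\phi')=2\Cov_0(\phi,\phi')+O(h).
\end{equation}
These bounds are uniform when $\|f\|$, $\|\phi\|_\infty$ and $\|\phi'\|_\infty$ are bounded. We often use $nh^2=2\log m$.

It suffices to prove each limit along a further subsequence of an arbitrary subsequence. We may thus assume that bounded sequences in $V$ converge. The abbreviation w.h.p.\ means with probability tending to one.

\subsection{Proof of Proposition \ref{prop:valid}}

Summing over the possible values of $S_j$ gives
\[
\E(T_j\mid W)=\sum_{S\subseteq\mathcal N}w_j(S)\,\zeta^{|S|}\prod_{i\in\mathcal N\setminus S}(a_{ij}-\zeta).
\]
For fixed $S$, the factors in the product are independent of each other and of $w_j(S)$. If $H_j$ is true, each has mean $1-\zeta$. Therefore
\[
\sum_{j\in I(P)}\E T_j=\sum_{S\subseteq\mathcal N}\zeta^{|S|}(1-\zeta)^{|\mathcal N\setminus S|}\ \E\sum_{j\in I(P)}w_j(S)\le1 .
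\]
This proves the proposition.

\subsection{Proof of Theorem \ref{th:main}(i)}\label{sec:upper}

Let $u^*$ attain the minimum in (\ref{eq:M}), and put $u=(1-\tau)u^*+\tau\Pi g$ and $z=g-u$. Concavity gives $\ell(u)\ge\tau\|\Pi g\|^2$. For a small fixed $\tau>0$, the Lipschitz property shows that $m^{-\ell(u)}F(z)$ is still polynomially small. Hence there is a $c>0$ such that, for large $m$,
\begin{equation}\label{eq:margin}
1+F(z)\le m^{\ell(u)-c}.
\end{equation}
We may assume that $u$ converges.

Fix a rational $\eta\in(0,1)$. Below, $C$ denotes constants that depend on neither $\eta$ nor $m$. Let $v_1,\ldots,v_s$ be an orthonormal basis of $V$. Choose $\psi\in\mathcal D_1$, regarded as a function of $x_k$, and $\phi_1,\ldots,\phi_s\in\mathcal D_d$ such that $\|\psi-u\|\le\eta$ for large $m$ and $\|\phi_l-v_l\|\le\eta$. Consider the rule with this $\psi$ whose vector $\phi$ consists of $\phi_1/\eta,\ldots,\phi_s/\eta$ and, for each other type of size $d$, a function whose means under that type and under $P_0$ differ by more than two. This rule has a fixed index $r$.

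Let block $b$ have effect $g$, and put $j=j(b)$. Lemmas~\ref{lem:own} and~\ref{lem:other} below show that w.h.p., uniformly in $b$,
\[
T_j^{(r)}=\frac{L_j}{K(S_j)N_j(S_j)}\ge\frac{m^{\ell(u)-C\eta}}{1+F(z)}\ge m^{c-C\eta}.
\]
For $\eta<c/C$, the right-hand side eventually exceeds $2^r/\alpha$. This proves (i).

\begin{lemma}\label{lem:pilot}
W.h.p., the estimated blocks are the true blocks, and every variable that shares its label with $j$ lies at position $k$ in a block of type $P_0$.
\end{lemma}

\begin{proof}
By Kiefer's inequality \cite{Kiefer}, the empirical distribution function of $N$ i.i.d.\ bivariate observations has uniform error larger than $t$ with probability at most $Ce^{-Nt^2}$. Given the effects, apply this with $N=n_0$ and $t=2h^{1/2}$ to both classes and all pairs of variables. Since $n_0t^2\ge8\log m$, all errors are at most $t$ w.h.p. The class laws of a block are within total variation distance $O(h)$ of its type. Thus every statistic in (\ref{eq:edge}) is within $O(h^{1/2})$ of its value under the baseline laws. That value is zero for independent variables and is bounded away from zero for dependent ones. By (A1), the blocks are recovered.

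Since $n_0/\log m\to\infty$, Hoeffding's inequality shows that w.h.p., in all blocks of size $d$, each component of $\hat P\phi$ is within $1/2$ of its baseline mean. The labels then separate $P_0$ from the other types.
\end{proof}

We may now compute the labels from the true blocks. For a block $b'$ of type $P_0$, let $Y_{b'}=\sum_lY_{\phi_l}(S_j)v_l\in V$, with the $\phi_l$ evaluated on that block.

\begin{lemma}\label{lem:own}
W.h.p., $L_j\ge m^{\ell(u)-C\eta}$, $\|Y_b-z\|\le C\eta$ and $|S_j|\ge(1-\eta)n/2$.
\end{lemma}

\begin{proof}
We have $|\mathcal N|\sim n/2$, and each pair is retained with probability $1-O(h)$. This gives the last claim. By (\ref{eq:moments}),
\[
\E\log a_{ij}=h^2\{2\ip\psi g-\Var_0\psi\}+O(h^3),\qquad\Var(\log a_{ij})=O(h^2).
\]
Chebyshev's inequality gives $\log_mL_j=2\ip\psi g-\Var_0\psi+o_P(1)$. The main term is within $C\eta$ of $\ell(u)$.

For a fixed bounded function $\varphi$ on block $b$,
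\[
\E(1\{i\in S_j\}\Delta_i\varphi)=\zeta\,\E\frac{\Delta_i\varphi}{1+h\Delta_i\psi}
=2h\{\ip\varphi g-\Cov_0(\varphi,\psi)\}+O(h^2).
\]
The terms $1\{i\in S_j\}\Delta_i\varphi$ are bounded and independent, so $Y_\varphi(S_j)$ has variance $O(1/\log m)$. Hence
\begin{equation}\label{eq:ownmean}
Y_\varphi(S_j)=\ip\varphi g-\Cov_0(\varphi,\psi)+o_P(1).
\end{equation}
For $\varphi=\phi_l$, the main term is within $C\eta$ of $\ip{v_l}{g-u}$.
\end{proof}

\begin{lemma}\label{lem:other}
W.h.p., $K(S_j)\le m^\eta$ and $N_j(S_j)\le1+m^{C\eta}F(z)$.
\end{lemma}

\begin{proof}
The set $S_j$ is independent of all other blocks and their effects. Condition on it, and assume $|S_j|\ge(1-\eta)n/2$. Given its effect, in any other block of size $d$ each component of $Y_\phi(S_j)$ has bounded mean. By Hoeffding's inequality, it exceeds a large constant in absolute value with probability at most $m^{-2}$. Together with (\ref{eq:ownmean}), this shows that $K(S_j)$ is bounded w.h.p.

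Let $b'\ne b$ have type $P_0$ and effect $f$. Put $v=z-f$ and $\varphi=\sum_l\ip v{v_l}\phi_l$, so that $\|\varphi-v\|\le C\eta$. By (\ref{eq:moments}), for large $m$ and uniformly in $f$,
\begin{align*}
\E\,m^{2\ip v{Y_{b'}}}=\E\exp\Bigl(h\sum_{i\in S_j}\Delta_i\varphi\Bigr)
&=\exp\bigl(|S_j|h^2\{2\ip\varphi f+\Var_0\varphi+O(h)\}\bigr)\\
&\le m^{2\ip vf+\|v\|^2+C\eta}.
\end{align*}
If $j(b')$ and $j$ share a label, then $\|Y_{b'}-Y_b\|\le\sqrt s\,\eta$. On the event of Lemma~\ref{lem:own}, this implies $\ip v{Y_{b'}}\ge\ip vz-C\eta$. By Markov's inequality, the latter event has probability at most $m^{-\|z-f\|^2+C\eta}$. Integrating over $f$, the expected number of blocks for which it occurs is at most $m^{C\eta}F(z)$. Another application of Markov's inequality and Lemma~\ref{lem:pilot} complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}(ii)}\label{sec:lower}

Let $\PP_f$ be the joint law of the $n$ observations of a block with effect $f$, and let $\PP_G=\int\PP_f\,G(df)$. Write $p_f$ and $p_G$ for their densities with respect to $\PP_0$.

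We will hide blocks with a true hypothesis in the data and show that they can imitate the effect $g$. Given $\pi\in(0,1]$ and block laws $\QQ$ and $\QQ'$, define the \emph{decoy experiment} as follows. Each of the $B$ blocks is independently declared a decoy with probability $\pi$. Decoys are drawn from $\QQ$ and the others from $\QQ'$. Blocks of other types are unchanged. Let $q$ be the density of $\QQ$ with respect to $\PP_0$. Let $\delta$ be the total variation distance between the $B$-fold products of $\PP_G$ and of $(1-\pi)\QQ'+\pi\QQ$.

Take $\pi$, $\QQ$, $t$ and $\mathcal E$ from Lemma~\ref{lem:decoy} below, with $\nu=1$. The function $p_G-\pi q1_{\mathcal E}$ is nonnegative and has integral at least $1-\pi>0$. Normalize it to a density $q'$, which defines $\QQ'$. The function $(1-\pi)q'+\pi q1_{\mathcal E}$ lies below both $p_G$ and $(1-\pi)q'+\pi q$, and its integral is $1-\pi\QQ(\mathcal E^c)$. Hence $\delta\le B\pi\QQ(\mathcal E^c)\to0$.

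In the decoy experiment, condition on the set of decoys and on all data outside the decoys. The observations are then independent. The variables outside the decoys are deterministic, and such a variable has a true hypothesis only if its $n$ values agree. Together with Lemma~\ref{lem:decoy}(a), this shows that the conditional law belongs to $\mathcal P^\circ$. A model-free procedure therefore rejects $H_{j(b)}$ for some decoy $b$ with probability at most $\alpha$. Lemma~\ref{lem:plant} and Lemma~\ref{lem:decoy}(b) now give $\beta_R(g)\le\alpha+o(1)$, which proves (ii).

\begin{lemma}\label{lem:plant}
Suppose that, in a decoy experiment, $R$ rejects $H_{j(b)}$ for some decoy $b$ with probability at most $\alpha$. Then, for every $t>0$,
\[
\beta_R(g)\le\alpha+\delta+\PP_g(p_g>tq)+\{t/(B\pi)\}^{1/2}.
\]
\end{lemma}

\begin{proof}
In the decoy experiment, put
\[
\xi_b=\frac{1\{b\text{ is a decoy}\}}{\pi}\,\frac{p_g}{q}\,1\{p_g\le tq\},
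\]
with the densities evaluated on block $b$. These variables are i.i.d., with $\E\xi_b\le1$ and $\E\xi_b^2\le t/\pi$. Weighting by $\xi_b$ gives block $b$ the law $\PP_g$, restricted to $\{p_g\le tq\}$. The joint law of the other blocks is within distance $\delta$ of their law under (A3). Thus
\[
\beta_R(g)\le\delta+\PP_g(p_g>tq)+\frac1B\sum_{b=1}^B\E\bigl(\xi_b1\{j(b)\in R\}\bigr).
\]
Let $\bar\xi$ be the average of the $\xi_b$, and let $A$ be the event in the hypothesis. The last term is at most $\E(\bar\xi1_A)\le\alpha+(\Var\bar\xi)^{1/2}$.
\end{proof}

The effect of the decoys is found by convex duality. We write $\log_m^+=\max(\log_m,0)$.

\begin{lemma}\label{lem:dual}
Let $\nu\in\{1,2\}$ and $\liminf\log_mM_\nu>0$. There are a constant $c'>0$ and, for large $m$, a function $\vartheta_m\in V$ with $\Pi\vartheta_m=0$ such that
\[
\log_m^+F(z)\ge\nu\{\|g-\vartheta_m\|^2-\|z-\vartheta_m\|^2\}+c'\qquad\text{for all }z\in L^2(P_0).
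\]
\end{lemma}

\begin{proof}
The function
\[
\Psi(z):=\log_m^+F(z)+\nu\|z\|^2
=(\nu-1)\|z\|^2+\max\Bigl\{\|z\|^2,\ \log_m\Bigl(B\!\int m^{2\ip zf-\|f\|^2}G(df)\Bigr)\Bigr\}
\]
is finite, convex and coercive. For $u\in\Pi V$,
\[
\Psi(g-u)-\nu\|g\|^2=\log_m^+F(g-u)-\nu\ell(u).
\]
By assumption, this is at least some fixed $c>0$ on $U$. By the Lipschitz property, it is at least $c/2$ within a fixed distance $\tau>0$ of $U$. At greater distance, $-\ell(u)\ge\tau^2$. Hence $\Psi\ge\nu\|g\|^2+c'$ on the affine space $g+\Pi V$, where $c'=\min(c/2,\tau^2)$.

At a minimizer over this affine space, the restriction of $\Psi$ to $V$ has a subgradient orthogonal to $\Pi V$. Write it as $2\nu\vartheta_m$. Then $\Pi\vartheta_m=0$, and
\[
\Psi(z)\ge\nu\|g\|^2+c'+2\nu\ip{\vartheta_m}{z-g}
\]
for $z\in V$. Projecting $z$ onto $V$ does not increase the left-hand side and does not change the right-hand side. The inequality therefore holds on $L^2(P_0)$. Subtracting $\nu\|z\|^2$ gives the claim.
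\end{proof}

\begin{lemma}\label{lem:decoy}
Let $\nu\in\{1,2\}$ and $\liminf\log_mM_\nu>0$. Along a subsequence, there are $\pi\in(0,1)$, $t\ge1$, a block law $\QQ$ and an event $\mathcal E$ with the following properties.
\begin{enumerate}
\item[\textup{(a)}] Under $\QQ$, the observations are independent, and identically distributed within each class. The hypothesis at position $k$ is true, and the variables with true hypotheses have the same joint law in both classes. In the Gaussian model, $\QQ=\PP_\vartheta$ for some $\vartheta\in V$.
\item[\textup{(b)}] $\PP_g(p_g>tq)\to0$, $t/(B\pi)\to0$ and $B\pi\QQ(\mathcal E^c)\to0$.
\item[\textup{(c)}] If $\nu=1$, then $\pi q\le p_G$ on $\mathcal E$. If $\nu=2$, then $B\pi^2\,\E_\QQ(1_{\mathcal E}\,q/p_G)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the decoy law.} Taking $z=\vartheta_m$ in Lemma~\ref{lem:dual} and using $F\le B\le m$ shows that $\vartheta_m$ is bounded. Assume that it converges. In the Gaussian model, take $\vartheta=\vartheta_m$ and $\QQ=\PP_\vartheta$, for which (a) is immediate.

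In general, we approximate the limit of $\vartheta_m$ in $L^2(P_0)$ by a fixed function $\vartheta$ from the space $\mathcal K$ of bounded functions with $\Pi\vartheta=0$. To do so, truncate the limit and subtract the conditional expectation given $x_k$. We can also arrange that $\E_0(\vartheta\mid x_{k'})\ne0$ for each coordinate $x_{k'}$ that is not almost surely a function of $x_k$. Indeed, for such a coordinate there is a bounded $\varphi(x_{k'})$ with $\ip{\varphi-\Pi\varphi}\varphi>0$. The condition $\E_0(\vartheta\mid x_{k'})=0$ therefore defines a proper subspace of $\mathcal K$, and an arbitrarily small perturbation avoids these finitely many subspaces.

Under $\QQ$, let the observations be independent, with density $1+yh\vartheta$ in class $y$. The law of $x_k$ does not depend on $y$. The variables with true hypotheses are exactly those that are functions of $x_k$. This proves (a).

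Put $\sigma=\|g-\vartheta\|^2$ and $\eta=c'/16$. If the approximation is close enough, Lemma~\ref{lem:dual} gives, for large $m$,
\begin{equation}\label{eq:dual}
\log_m^+F(z)\ge\nu\{\sigma-\|z-\vartheta\|^2\}+8\eta\qquad\text{whenever }\|z-\vartheta\|\le1 .
\end{equation}
In particular, $m\ge B\ge m^{\sigma+8\eta}$. We set $\pi=m^{\sigma+\eta}/B$ and $t=m^{\sigma+\eta/2}$.

\emph{Step 2: likelihoods.} Let $V'$ be the span of $V$ and $\vartheta$. For block data $x^{(1)},\ldots,x^{(n)}$, define $Z\in V'$ by
\[
\ip vZ=\frac1{nh}\sum_{i=1}^ny^{(i)}v(x^{(i)}),\qquad v\in V'.
\]
Since $\log\E_0e^{\pm hf}=h^2\|f\|^2/2+O(h^3)$, we have
\begin{equation}\label{eq:lik}
p_f=m^{\|Z\|^2-\|Z-f\|^2+o(1)},\qquad Bp_G=m^{\|Z\|^2+o(1)}F(Z).
\end{equation}
The error terms are uniform over the data and over bounded $f\in V$. Define $\epsilon_m$ by
\begin{equation}\label{eq:q}
q=m^{\|Z\|^2-\|Z-\vartheta\|^2+\epsilon_m}.
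\end{equation}
In the Gaussian model, $\epsilon_m=0$. Otherwise, expanding $\log(1+yh\vartheta)$ gives
\[
\epsilon_m=\|\vartheta\|^2-\frac1n\sum_{i=1}^n\vartheta(x^{(i)})^2+O(h).
\]
By Hoeffding's inequality, under both $\QQ$ and $\PP_g$ the probability that $|\epsilon_m|$ exceeds a fixed positive number is exponentially small in $n$. It is therefore smaller than any fixed negative power of $m$.

Under $\PP_g$, the variable $\ip vZ$ has mean $\ip vg+O(h)$ and variance $O(1/\log m)$. Thus $Z-g\to0$ in probability, and $p_g/q=m^{\sigma+o_P(1)}$. This proves the first claim in (b). The second holds by the choice of $t$.

Under $\QQ$, another Taylor expansion gives $\E\,m^{2\ip v{Z-\vartheta}}=m^{\|v\|^2+o(1)}$, uniformly over bounded $v\in V'$. Applying Markov's inequality over an arbitrarily fine finite net of directions yields
\begin{equation}\label{eq:tail}
\QQ(\|Z-\vartheta\|^2\ge s)\le m^{-s+o(1)}\qquad\text{uniformly in }s\in[0,1].
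\end{equation}
Let $\mathcal E=\{\|Z-\vartheta\|^2\le\sigma+2\eta,\ \epsilon_m\le\eta\}$, and note that $\sigma+2\eta\le1$. Then $B\pi\QQ(\mathcal E^c)\le m^{-\eta+o(1)}$, which completes (b).

\emph{Step 3: comparison with $p_G$.} On $\mathcal E$, the right-hand side of (\ref{eq:dual}) at $z=Z$ is positive, so $\log_m^+$ can be replaced by $\log_m$. With (\ref{eq:lik}) and (\ref{eq:q}), we obtain on $\mathcal E$, for large $m$,
\[
\frac{\pi q}{p_G}\le\frac{m^{\sigma+2\eta-\|Z-\vartheta\|^2+o(1)}}{F(Z)}
\le m^{(\nu-1)(\|Z-\vartheta\|^2-\sigma)-5\eta}.
\]
This proves (c) for $\nu=1$. For $\nu=2$, it gives
\[
B\pi^2\,\E_\QQ(1_{\mathcal E}\,q/p_G)\le m^{-4\eta}\,\E_\QQ\bigl(1_{\mathcal E}\,m^{\|Z-\vartheta\|^2}\bigr).
\]
The last expectation is at most $1+\log m\int_0^1m^s\,\QQ(\|Z-\vartheta\|^2\ge s)\,ds=m^{o(1)}$, by (\ref{eq:tail}).
\end{proof}

\subsection{Proofs of Corollary \ref{cor:ump} and Theorem \ref{th:model}}

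If the sample size is multiplied by $\lambda$ and the distributions are kept fixed, then all effects in (A2), and the set $U$, are multiplied by $\sqrt\lambda$. The number (\ref{eq:M}) becomes
\[
M^{[\lambda]}=\min_{u\in U}B\int m^{-\lambda D_u(f)}G(df).
\]
For $u\in U$, the point $u'=(\lambda u+\varepsilon\Pi g)/(\lambda+\varepsilon)$ lies in $U$. Since $D_u$ is affine in $u$, we have $(\lambda+\varepsilon)D_{u'}=\lambda D_u+\varepsilon D_{\Pi g}$. By (\ref{eq:D}), $D_{\Pi g}\ge\|\Pi g\|^2$. Hence
\begin{equation}\label{eq:scale}
M^{[\lambda+\varepsilon]}\le m^{-\varepsilon\|\Pi g\|^2}M^{[\lambda]}.
\end{equation}
Under the assumption of Corollary~\ref{cor:ump}, Theorem~\ref{th:main}(ii), applied along subsequences, gives $\limsup\log_mM^{[1]}\le0$. The corollary follows from (\ref{eq:scale}) and Theorem~\ref{th:main}(i).

Now let $R$ be model based, with $\liminf\beta_R(g)>\alpha$. We claim that
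\begin{equation}\label{eq:M2}
\limsup\log_mM_2\le0 .
\end{equation}
If not, apply Lemma~\ref{lem:decoy} with $\nu=2$ along a subsequence, and take $\QQ'=\PP_G$. Given the set of decoys and the effects of all other blocks, the decoy experiment has a law under which $R$ controls the FWER. So Lemma~\ref{lem:plant} applies.

To bound $\delta$, replace $\QQ$ by $\QQ(\cdot\mid\mathcal E)$. This changes the product law by at most $B\pi\QQ(\mathcal E^c)=o(1)$, and $\QQ(\mathcal E)\to1$. The $\chi^2$-divergence of $(1-\pi)\PP_G+\pi\QQ(\cdot\mid\mathcal E)$ from $\PP_G$ is at most
\[
\pi^2\,\QQ(\mathcal E)^{-2}\,\E_\QQ(1_{\mathcal E}\,q/p_G)=o(1/B).
\]
Since $1+\chi^2$ is multiplicative over products, $\delta\to0$. Lemma~\ref{lem:plant} then gives $\beta_R(g)\le\alpha+o(1)$, a contradiction. This proves (\ref{eq:M2}). Because $D_u\ge\ell(u)$,
\[
M^{[2]}\le\min_{u\in U}B\int m^{-D_u(f)-\ell(u)}G(df)=M_2 .
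\]
The first statement of Theorem~\ref{th:model} follows from (\ref{eq:scale}) and Theorem~\ref{th:main}(i).

Finally, assume the Gaussian model and (\ref{eq:equal}). For $u=2s\theta_kx_k$ with $s\in[0,1]$,
\[
D_u(\theta')=\|\theta-\theta'\|^2+4s\theta_k\theta_k',\qquad\ell(u)=4s(1-s)\theta_k^2 .
\]
The minimum in (\ref{eq:M}) is attained at $s=1$. Write $M(g)=J_0+J_1$, where $J_0$ and $J_1$ are the contributions of $\{\theta_k'=0\}$ and $\{\theta_k'\ge\theta_k\}$. On the second set, $s+s(1-s)\le1$ gives
\[
D_u(\theta')+\ell(u)\le\|\theta-\theta'\|^2+4\theta_k\theta_k' .
\]
Thus $J_1\le M_2\le m^{o(1)}$.

Suppose that $J_0\ge m^c$ along a subsequence, for some $c>0$. Let the decoys be the blocks with $\theta_k'=0$ in the original model, so that $\pi=G\{\theta_k'=0\}$ and $\delta=0$. By (\ref{eq:lik}), $B\pi q/p_g=m^{o_P(1)}J_0$ under $\PP_g$. Lemma~\ref{lem:plant} with $t=B\pi m^{-c/2}$ gives $\beta_R(g)\le\alpha+o(1)$, again a contradiction. Hence $\limsup\log_mM(g)\le0$, and we conclude as for Corollary~\ref{cor:ump}.

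\subsection{Proof of Proposition \ref{prop:wy}}

Here $B=m/d$. For (i), let $\theta_k^2<a<1$, and let $F_0$ be the distribution function of the marginal $p$-value for a standard normal sample. Let $p$ be the $p$-value of the tested variable. Under the null distribution, the event $F_0(p)\le m^{-a}$ has probability at most $m^{-a}$. By the Neyman--Pearson lemma, its probability under the alternative is at most
\[
\Phi\bigl\{\Phi^{-1}(m^{-a})+|\theta_k|\sqrt{2\log m}\bigr\}\to0 ,
\]
where $\Phi$ is the standard normal distribution function. W.h.p., at least $B/2$ other blocks have no effect. On $\{F_0(p)>m^{-a}\}$, the probability that all their $p$-values at position $k$ exceed $p$ is at most $(1-m^{-a})^{B/2}\to0$. Outside an event of vanishing probability, a thresholding procedure that rejects the tested hypothesis therefore makes a false rejection. Its power is at most $\alpha+o(1)$. The claim for $\theta_k^2>1$ holds because the Bonferroni critical value is $\{1+o(1)\}\sqrt{2\log m}$.

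For (ii), the atom of $G$ at zero gives $M(g)\ge(B/2)m^{-\|\theta\|^2}$ for large $m$. Taking $u=\Pi g$ and using (\ref{eq:D}) gives $M(g)\le Bm^{-\|\theta\|^2}+m^{\gamma-\theta_k^2}$. Both claims follow from Theorem~\ref{th:main}.

\end{document}
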